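\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LS}{\textsc{LogSpace}}
\newcommand{\NL}{\textsc{NLogSpace}}
\newcommand{\PT}{\textsc{PTime}}
\newcommand{\WP}{\mathsf{WARD}\cap\mathsf{PWL}}
\newcommand{\TCC}{\mathsf{TC{+}C}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\p}[1]{\mathrm{#1}}
\newcommand{\Qs}{Q^{\star}}

\title{The Space-Efficient Core of Vadalog Is Not Piece-wise Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Gottlob, Pieris and Sallinger proved that warded tuple-generating dependencies (TGDs), on which Vadalog is based, have \NL{} data complexity when their recursion is piece-wise linear. Can every space-efficient warded query be written in this way? We show that the answer is no. We give a short Datalog query that is computable in deterministic logarithmic space and resists linearization in three strong senses. It is not equivalent to any union, finite or infinite, of conjunctive queries of bounded pathwidth. It is not definable in transitive closure logic with counting on unordered databases, so stratified negation does not help. It has no monotone nondeterministic branching programs of polynomial size, so built-in relations such as order and arithmetic do not help negation-free programs. These results are unconditional.

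We then ask whether a different language could do better. We assume that there is no p-optimal propositional proof system, that promise-BPP equals promise-P, and that solving triangular linear systems modulo two requires nondeterministic branching programs of effectively superpolynomial size. Under these hypotheses, if a recursively enumerable language of monotone queries has a single evaluation algorithm that uses nondeterministic logarithmic space for each fixed query, then it misses some Datalog query in \LS.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recursion makes rule-based query languages useful for knowledge graphs, and it also makes them \PT-complete in data complexity. The standard remedy is to allow only one recursive call per rule. A derivation then becomes a path, which can be guessed step by step in logarithmic space. This paper asks whether that remedy reaches all the recursive queries that are space-efficient.

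\subsection{The Piece-wise Linear Core}

The Vadalog language is built on \emph{warded} TGDs, which extend Datalog with a controlled form of existential quantification. Berger, Gottlob, Pieris and Sallinger~\cite{BGPS} proposed as its space-efficient core the class $\WP$ of warded sets whose recursion is \emph{piece-wise linear}. They showed that answers to such queries are witnessed by linear proof trees of bounded width, and deduced that evaluation is in \NL{} in data complexity. They also showed that the resulting query language is equivalent to piece-wise linear Datalog, while unrestricted warded sets give Datalog. About 55\% of the rule sets they examined were piece-wise linear as written, and a further 15\% could be rewritten into that form.

\subsection{Research Challenges}

Rewriting cannot linearize a \PT-hard query unless \NL{} equals \PT. One would like this to be the only obstacle:

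\medskip
\noindent\textit{If a warded query has {\rm\NL} data complexity, does it have a piece-wise linear formulation? If not, does some other space-efficient language express all such queries?}
\medskip

There is evidence for a positive answer. For ontology-mediated queries based on $\mathcal{EL}$, Lutz and Sabellek~\cite{LS} proved that membership in \NL, bounded pathwidth and rewritability into linear Datalog coincide, unless \NL{} equals \PT. Dalmau~\cite{Dalmau} proposed the same explanation for the finite-template constraint satisfaction problems in \NL. Recent work on Horn description logics likewise targets languages for navigating graphs~\cite{ABO,CGM}.

The separations known to us concern other classes of queries. Afrati and Cosmadakis~\cite{AC} exhibited Datalog queries that require non-linear rules and can be evaluated in $\mathrm{NC}^2$. Egri~\cite{Egri} studied lower bounds for a read-once restriction of linear Datalog with successor. Etessami and Immerman~\cite{EI} proved that tree isomorphism, which is in \LS, is not definable in transitive closure logic with counting, but this query is not monotone. The odd factor function~\cite{BGW} is monotone and in \LS, but it needs superpolynomial monotone circuits and is therefore outside Datalog.

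\subsection{Summary of Contributions}

\begin{enumerate}
\item We identify a source of space-efficiency other than linearity. Our query $\Qs$ is the \PT-complete accessibility query for path systems~\cite{Cook}, with one addition: conclusions that share a premise are identified. This is a Datalog query, and we show that it is in \LS{} on all databases (Theorem~\ref{thm:upper}).

\item We prove, without any complexity assumption, that $\Qs$ cannot be linearized (Theorem~\ref{thm:lower}). It is not a union of conjunctive queries of bounded pathwidth, it is not definable in transitive closure logic with counting on unordered databases, and it needs monotone nondeterministic branching programs of superpolynomial size. Hence it is not expressible in $\WP$, even with arbitrary built-in relations, nor in piece-wise linear Datalog with stratified negation. These two extensions cannot be excluded jointly, since linear recursion with both order and negation captures \NL~\cite{Immerman}.

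\item We give a conditional negative answer to the second question (Theorem~\ref{thm:nocore}). It concerns recursively enumerable languages of monotone queries that, like $\WP$, have a single algorithm witnessing their \NL{} data complexity. Under three hypotheses, on optimal proof systems, derandomization and the space complexity of linear algebra, each such language misses a Datalog query in \LS.
\end{enumerate}

\noindent\textbf{Roadmap.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} introduces $\Qs$ and evaluates it, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:nocore} treats arbitrary languages, and Section~\ref{sec:future} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases and Queries.} We write $[n]=\{1,\dots,n\}$. A database $D$ is a finite set of facts, and $\dom(D)$ is the set of its elements; we use the same notation for a single fact. All queries are Boolean, and complexity means data complexity. Machines receive the relations of $D$ as bit tables. We use that logspace functions compose, and that undirected reachability is in \LS~\cite{Reingold}.

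\medskip
\noindent\textbf{Piece-wise Linearity.} A set of rules is \emph{piece-wise linear} if each body has at most one atom whose predicate is mutually recursive with a head predicate. A query consists of a set of rules and a conjunctive query (CQ). We need only two facts about wardedness. Every Datalog program is warded, and every query based on $\WP$ is equivalent to a piece-wise linear Datalog query~\cite[Section~6.1]{BGPS}.

\medskip
\noindent\textbf{Pathwidth.} A \emph{path decomposition} of a CQ is a sequence of sets of variables, called bags, such that the variables of each atom occur together in some bag, and the bags containing any given variable are consecutive. A set of CQs has \emph{bounded pathwidth} if, for some $k$, all its members have path decompositions with bags of size at most $k$.

\medskip
\noindent\textbf{Transitive Closure Logic with Counting.} The logic $\TCC$ has element variables, and number variables that range over $\{0,\dots,|\dom(D)|\}$. Its atoms are database atoms, equalities and arbitrary relations among numbers. There is no order on the elements. Formulas are closed under Boolean connectives, quantification, counting formulas $\#y\,\varphi=i$, and transitive closure over tuples of variables of either sort. Piece-wise linear Datalog with stratified negation translates into this logic, one recursive component at a time~\cite{CM}.

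\medskip
\noindent\textbf{Branching Programs.} A \emph{nondeterministic branching program} (NBP) is a directed graph with a source and a sink, in which each edge is unlabeled or is labeled by a literal. It accepts an input if there is a path from the source to the sink whose labels are all true. Its size is the number of nodes and edges. It is \emph{monotone} if no label is negated. For a query over the domain $[N]$, the input variables are the possible facts. A \emph{built-in relation} is a relation on $[N]$ that depends only on $N$.

\begin{proposition}\label{prop:nbp}
Every query based on $\WP$, with any built-in relations, has monotone NBPs of size polynomial in $N$.
\end{proposition}

\begin{proof}
Treat the built-in relations as extensional and pass to piece-wise linear Datalog. Process the recursive components bottom-up. The NBP for a ground atom has a source and one node for each ground atom of its component. Each ground rule gives an edge to its head, from its recursive premise if it has one and from the source otherwise. Replace this edge by the series composition of the NBPs for the other premises, treating built-in premises as constants. The number of components is fixed, so the size is polynomial.
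\end{proof}

\section{Non-linear Recursion in Logarithmic Space}\label{sec:upper}

A fact $\p{Gate}(y,x_1,x_2,x_3)$ says that the \emph{conclusion} $y$ follows from the \emph{premises} $x_1,x_2,x_3$. The unary predicates $\p{Ax}$ and $\p{Goal}$ mark axioms and goals. The query $\Qs$ consists of the rules
\begin{align*}
\p{Ax}(x) &\to \p{Der}(x)\\
\p{Gate}(y,x_1,x_2,x_3),\p{Der}(x_1),\p{Der}(x_2),\p{Der}(x_3) &\to \p{Der}(y)\\[3pt]
\p{Gate}(y,x_1,x_2,x_3) &\to \p{Up}(x_i,y) \qquad (i\in[3])\\
\p{Up}(x,y) &\to \p{Eq}(x,x)\\
\p{Up}(x,y),\p{Eq}(x,x'),\p{Up}(x',y') &\to \p{Eq}(y,y')\\
\p{Eq}(x,y),\p{Eq}(y,z) &\to \p{Eq}(x,z)\\
\p{Der}(x),\p{Eq}(x,y) &\to \p{Der}(y)
\end{align*}
and the CQ $\exists x\,(\p{Goal}(x)\wedge\p{Der}(x))$. The first two rules alone define a \PT-complete query. The others enforce, by identifying elements, that the first argument of $\p{Up}$ is a key.

\begin{theorem}\label{thm:upper}
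The query $\Qs$ is in {\rm\LS}.
\end{theorem}

We first compute the identifications, which turn the relevant part of the database into a tree. We then evaluate the first two rules on that tree.

\subsection{Computing the Identifications}

Let $\approx$ be the least equivalence relation on $\dom(D)$ such that $x\approx x'$, $\p{Up}(x,y)$ and $\p{Up}(x',y')$ imply $y\approx y'$. The relation $\p{Eq}$ is symmetric, by induction on derivations, so $\approx$ is the union of $\p{Eq}$ and the identity. Thus $\p{Der}(x)$ holds exactly when the class of $x$ is derivable by the first two rules in the quotient $D/{\approx}$.

\begin{lemma}\label{lem:eq}
The relation $\approx$ is computable in logarithmic space.
\end{lemma}

\begin{proof}
Let $G_d$ be the undirected graph on $\dom(D)\times\{0,\dots,d\}$ that joins $(y,i)$ to $(x,i+1)$ whenever $\p{Up}(x,y)$ holds. Write $y\approx_d y'$ if $(y,0)$ and $(y',0)$ are connected in $G_d$. Then $\approx_0$ is the identity.

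Layers $1,\dots,d+1$ of $G_{d+1}$ form a copy of $G_d$. Cutting a walk at its visits to layer $0$ therefore shows that $\approx_{d+1}$ is the equivalence relation generated by the pairs $(y,y')$ such that $\p{Up}(x,y)$ and $\p{Up}(x',y')$ hold for some $x\approx_d x'$. Hence the relations $\approx_d$ are the stages of the inductive definition of $\approx$. Every stage that changes the relation decreases the number of classes, so $\approx$ equals $\approx_n$ for $n=|\dom(D)|$. It remains to apply Reingold's algorithm to $G_n$.
\end{proof}

\subsection{Evaluating the Tree}

The next lemma uses an idea from Lindell's algorithm for tree canonization~\cite{Lindell}: the space held during a recursive call is charged to the decrease in the size of the subtree.

\begin{lemma}\label{lem:tree}
Suppose we are given a rooted tree, a set of axioms among its nodes, and gates whose premises are children of their conclusions. Derivability of the root is decidable in logarithmic space.
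\end{lemma}

\begin{proof}
Order the children of each node $u$ by decreasing size of their subtrees, breaking ties by name. Let $u_i$ be the child of \emph{rank} $i$. Ranks are computable in logarithmic space, and the subtree of $u_i$ has at most a $1/i$ fraction of the nodes in the subtree of $u$.

The procedure $\mathsf{Eval}(u)$ returns true if $u$ is an axiom, and otherwise returns $\mathsf{Search}(u,\emptyset)$. In a call $\mathsf{Search}(u,I)$, the set $I$ consists of at most two ranks of derivable children. The call considers, in increasing order, every rank $i$ greater than all members of $I$. Whenever $\mathsf{Eval}(u_i)$ is true, it does the following:
\begin{itemize}
\item if some gate with conclusion $u$ has all its premises among the children with ranks in $I\cup\{i\}$, it returns true;
\item if $|I|<2$ and $\mathsf{Search}(u,I\cup\{i\})$ is true, it returns true.
\end{itemize}
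If the loop ends, it returns false. The procedure is correct because, unless it succeeds earlier, it examines every non-empty set of at most three derivable children.

During a call $\mathsf{Eval}(u_i)$, the whole state of the suspended evaluation of $u$ is determined by $u$, $i$ and $I$. We keep one global pointer to the current node, from which $u$ and $i$ are recomputed on return. If $i=1$, then $I$ is empty and we store nothing. If $i\ge2$, we push $I$ on a stack. Its members are smaller than $i$, so this takes $O(\log i)$ bits, including delimiters.

In a tree with $n$ nodes, the product of the ranks along a branch is at most $n$. Hence the stack has $O(\log n)$ bits. The tests on ranks and gates reuse a common logarithmic workspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute $D/{\approx}$ by Lemma~\ref{lem:eq}. Each class has at most one $\p{Up}$-successor, which we call its parent. Consider in turn each class $C$ that contains a goal. A smallest derivation of $C$ does not use $C$ as a premise, so we may delete the gates that do, together with the parent pointer of $C$. The classes from which $C$ is reached by following parents now form a tree, computable in logarithmic space. Every remaining gate whose conclusion is in this tree has its premises among the children of that conclusion. Apply Lemma~\ref{lem:tree}.
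\end{proof}

\section{The Limits of Linear Recursion}\label{sec:lower}

The above algorithm keeps an unbounded number of calls pending and saves space by describing them briefly. We now show that linear recursion cannot imitate it.

\begin{theorem}\label{thm:lower}
The following statements hold:
\begin{enumerate}
\item $\Qs$ is not equivalent to any union, finite or infinite, of CQs of bounded pathwidth.
\item $\Qs$ is not definable in $\TCC$.
\item Monotone NBPs for $\Qs$ over the domain $[N]$ have size $N^{\omega(1)}$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper} and Proposition~\ref{prop:nbp}, this answers our first question.

\begin{corollary}
There is a Datalog query in {\rm\LS} that is not expressible in $\WP$, even with arbitrary built-in relations, and not expressible in piece-wise linear Datalog with stratified negation on unordered databases.
\end{corollary}

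All three parts rest on one lemma about a pair of trees. The trees are built from the parity gadget of Cai, F\"urer and Immerman~\cite{CFI}, and their use against transitive closure is in the spirit of~\cite{EI}.

\subsection{Walking on Two Trees}

The \emph{skeleton} $S_h$ is a complete tree of height $h$, where leaves have height $0$. Every inner node $u$ has six children $u_{j,b}$, for $j\in[3]$ and $b\in\{0,1\}$. We call $u_{j,0},u_{j,1}$ the $j$-th \emph{pair} of $u$. The root is the only goal, and the gates are
\[
\p{Gate}(u,u_{1,b_1},u_{2,b_2},u_{3,b_3}) \qquad\text{with } b_1\oplus b_2\oplus b_3=0.
\]
A \emph{labeling} $\lambda$ is a set of leaves, which are declared to be axioms. No premise belongs to two conclusions, so no identifications take place. A labeling is \emph{admissible} if exactly one node of every pair is derivable. In that case an inner node is derivable exactly when the indices $b_1,b_2,b_3$ of its derivable children have even sum. By induction on $h$, there are admissible labelings with and without a derivable root. Fix one of each kind, and let $T_h$ and $F_h$ be the resulting databases. Thus $\Qs$ is true on $T_h$ and false on $F_h$.

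A \emph{flip} of a pair exchanges its two subtrees. A \emph{symmetry} of $S_h$ is a composition of maps, each of which flips two pairs of one node. Symmetries preserve $\p{Gate}$ and $\p{Goal}$, and they map admissible labelings to admissible labelings.

If two admissible labelings agree on whether the root is derivable, then some symmetry maps one to the other. Indeed, the derivable children of the root differ in an even number of pairs. We flip these pairs and proceed by induction in each of the six subtrees.

For $r\le h$, an \emph{$r$-block} is the subtree below a node of height $r$. The $r$-blocks \emph{of} a set of nodes are those that contain a member of the set. The next lemma says that a walk which holds few nodes at a time can be copied from any admissible labeling to any other.

\begin{lemma}\label{lem:walk}
Let $h\ge r+k$, let $\lambda,\lambda'$ be admissible labelings of $S_h$, and let $X_1,\dots,X_m$ be sets of at most $k$ nodes. There are symmetries $g_1,\dots,g_m$ such that
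\begin{enumerate}
\item[(a)] $g_i$ and $g_{i+1}$ agree on $X_i\cap X_{i+1}$, for all $i<m$, and
\item[(b)] $g_i(\lambda)$ and $\lambda'$ agree on the $r$-blocks of $g_i(X_i)$, for all $i\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial. If the labelings agree on the derivability of the root, one symmetry serves for all $i$. So let $k\ge1$, and suppose that the derivable children of the root differ in an odd number of pairs.

For each $j\in[3]$, flipping an even number of pairs of the root matches derivable children with derivable children in both pairs other than $j$. We say that this choice \emph{places the defect at $j$}.

Call an index $i$ \emph{full at $j$} if $X_i$ has $k$ nodes in the two subtrees of pair $j$ of the root. In that case it has no nodes elsewhere. We choose positions $j_1,\dots,j_m$ for the defect as follows. Start with a pair at which the first full index, if there is one, is not full. Change the position only immediately after a full index $i$, and only if the next full index is full at $j_i$. In that event, if $i$ is full at $e$, let $j_{i+1}$ be the pair different from $e$ and $j_i$. Then no index $i$ is full at $j_i$. Moreover, whenever $j_i\ne j_{i+1}$, the set $X_i$ lies entirely below the remaining pair.

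At the root, $g_i$ places the defect at $j_i$. Each of the four correctly matched subtrees is mapped by a label-preserving symmetry, which we fix once for each subtree. For each of the other two subtrees, consider a maximal interval of indices on which $j_i$ is constant. Throughout this interval, $X_i$ has at most $k-1$ nodes in the subtree, whose height is $h-1\ge r+k-1$. We map it to its target by the symmetries that the induction hypothesis provides for this interval.

Every $r$-block lies below a child of the root, so (b) holds. Property (a) holds within each interval by construction. If $j_i\ne j_{i+1}$, then $X_i$ lies in subtrees that are correctly matched at both indices, and $g_i$ and $g_{i+1}$ coincide on them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $q$ be a CQ with a path decomposition $Y_1,\dots,Y_m$ whose bags have size at most $k$, and let $f$ be a match of $q$ in $T_k$. Apply Lemma~\ref{lem:walk} to the labelings of $T_k$ and $F_k$, with $r=0$ and $X_i=f(Y_i)$. Send a variable $x\in Y_i$ to $g_i(f(x))$. By (a), this does not depend on $i$. Symmetries preserve $\p{Gate}$ and $\p{Goal}$, and (b) takes care of $\p{Ax}$. Hence $q$ holds in $F_k$, so no union of such CQs defines $\Qs$.
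\end{proof}

\subsection{Adding Negation and Counting}

Call a $\TCC$ formula \emph{$r$-local} if the following holds for all $h\ge r$, all values $\bar a$ in $S_h$ of its free element variables, and all values of its free number variables: the formula has the same truth value under any two admissible labelings that agree on the $r$-blocks of $\bar a$. An $r$-local formula is also $(r+1)$-local. An $r$-local sentence cannot distinguish $T_r$ from $F_r$, so Theorem~\ref{thm:lower}(2) follows from the next lemma.

\begin{lemma}\label{lem:local}
Every $\TCC$ formula is $r$-local for some $r$.
\end{lemma}

\begin{proof}
Atoms are $0$-local. Boolean connectives preserve $r$-locality, as do quantification and counting over numbers. For the other cases we use the following consequence of invariance under isomorphisms:
\begin{quote}
$(\dagger)$ Let $\varphi$ be $r$-local, and let $g$ be a symmetry such that $g(\lambda)$ and $\lambda'$ agree on the $r$-blocks of $g(\bar c)$. Then $\varphi(\bar c)$ holds under $\lambda$ iff $\varphi(g(\bar c))$ holds under $\lambda'$.
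\end{quote}
Symmetries act trivially on numbers, which we omit from the notation.

\medskip
\noindent\textbf{Counting.} Let $\varphi(\bar x,y)$ be $r$-local, let $h\ge r+1$, and let $\lambda,\lambda'$ agree on the $(r+1)$-blocks of $\bar a$. We give a bijection $b\mapsto b'$ such that $\varphi(\bar a,b)$ holds under $\lambda$ iff $\varphi(\bar a,b')$ holds under $\lambda'$.

If $b$ has height greater than $r$, or lies in an $(r+1)$-block of $\bar a$, put $b'=b$. Any other node lies in an $r$-block $B$ whose enclosing $(r+1)$-block avoids $\bar a$. Exactly one block $B'$ in the same pair as $B$ has a root whose derivability under $\lambda'$ equals that of the root of $B$ under $\lambda$. Choose a symmetry $g_B$ that moves only nodes of the enclosing block and maps $B$ with its $\lambda$-labels to $B'$ with its $\lambda'$-labels. If $B\ne B'$, this symmetry flips a second pair as well. Put $b'=g_B(b)$ for $b\in B$.

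The map $B\mapsto B'$ permutes the two blocks of each pair, so $b\mapsto b'$ is a bijection. Since $g_B$ fixes $\bar a$, the required equivalence follows from $(\dagger)$. Thus counting over $y$, and in particular quantification, gives an $(r+1)$-local formula.

\medskip
\noindent\textbf{Transitive closure.} Let $\psi(\bar a)$ assert that there is a path $\bar c_0,\dots,\bar c_m$ whose steps satisfy an $r$-local formula $\varphi$. The elements of the endpoints and the parameters of $\varphi$ are among $\bar a$. Put $k=|\bar a|+2|\bar c_0|$, which depends only on $\psi$. Let $h\ge r+k$, let $\lambda,\lambda'$ agree on the $(r+k)$-blocks of $\bar a$, and suppose that the path exists under $\lambda$.

Let $X_i$ consist of the elements of $\bar a$, $\bar c_{i-1}$ and $\bar c_i$. In each $(r+k)$-block that avoids $\bar a$, apply Lemma~\ref{lem:walk} to the restrictions of the sets $X_i$. Combine the resulting maps with the identity elsewhere. This gives symmetries $g_i$ of $S_h$ that fix $\bar a$ and satisfy (a) and (b). By $(\dagger)$, the step from $g_i(\bar c_{i-1})$ to $g_i(\bar c_i)$ satisfies $\varphi$ under $\lambda'$. By (a), $g_i(\bar c_i)=g_{i+1}(\bar c_i)$, so these steps form a path with the original endpoints. Exchanging $\lambda$ and $\lambda'$ gives the converse, and $\psi$ is $(r+k)$-local.
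\end{proof}

\subsection{Adding Built-in Relations}

A built-in order destroys the symmetries used above. To recover them, we plant the tree at random in a large domain and apply the sunflower argument behind Razborov's method of approximations~\cite{Razborov}. A \emph{sunflower} with \emph{core} $p$ is a family of distinct sets whose pairwise intersections all equal $p$. Any family of more than $k!\,m^k$ sets of a common size at most $k$ contains a sunflower with $m$ members~\cite{ER}.

Fix $k\ge4$, let $V$ be the set of nodes of $S_k$, and consider databases over $V\times[n]$. Suppose that $P$ is a monotone NBP for $\Qs$ on this domain, of size at most $n^{k-4}$. We derive a contradiction for all sufficiently large $n$. This proves Theorem~\ref{thm:lower}(3), since $k$ is arbitrary and an NBP over $[N]$ can be restricted to $|V|\lfloor N/|V|\rfloor$ elements. Constants hidden by $O(\cdot)$ depend on $k$.

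\medskip
\noindent\textbf{Traces.} A \emph{trace} on a set $U\subseteq V$ with $|U|\le k$ is a set of maps $U\to V$ obtained by the following rules.
\begin{itemize}
\item The set $\{\emptyset\}$ is a trace on $\emptyset$.
\item If $\tau$ is a trace on $U$ and $U'\subseteq U$, then the set $\tau|_{U'}$ of restrictions is a trace on $U'$.
\item If $\tau$ is a trace on $U$, $\gamma$ is a fact of $T_k$, and $U'=U\cup\dom(\gamma)$ has at most $k$ elements, then
\[
\tau\bowtie\gamma=\{\beta\colon U'\to V \mid \beta|_U\in\tau \text{ and } \beta(\gamma)\in F_k\}
\]
is a trace on $U'$.
\end{itemize}
Every trace is non-empty. To see this, apply Lemma~\ref{lem:walk} with $r=0$ to the successive domains $U_i$ in its construction. By induction on $i$, the map $g_i|_{U_i}$ belongs to the $i$-th trace.

\medskip
\noindent\textbf{Certificates.} A \emph{patch} is a set $p\subseteq V\times[n]$ of at most $k$ elements with distinct first components. The set of these components is $\supp(p)$. Let $m=\lceil\log^2 n\rceil$.

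\begin{definition}
\emph{Certificates} are the triples $(s,p,\tau)$, consisting of a node of $P$, a patch and a trace on $\supp(p)$, that are generated as follows.
\begin{enumerate}
\item The triple $(\text{source},\emptyset,\{\emptyset\})$ is a certificate.
\item Let $(s,p,\tau)$ be a certificate, and consider an edge from $s$ to $s'$. If the edge is unlabeled, then $(s',p,\tau)$ is a certificate. If its label is a fact $\alpha$ whose projection to $V$ is a fact $\gamma$ of $T_k$, and $p'=p\cup\dom(\alpha)$ is a patch, then $(s',p',\tau\bowtie\gamma)$ is a certificate.
\item If $(s,p_1,\tau),\dots,(s,p_m,\tau)$ are certificates whose patches form a sunflower with core $p$, then $(s,p,\tau|_{\supp(p)})$ is a certificate.
\end{enumerate}
\end{definition}

The next two lemmas give the contradiction.

\begin{lemma}
For large $n$, there is no certificate at the sink.
\end{lemma}

\begin{proof}
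Choose $\chi\colon V\times[n]\to V$ uniformly at random, and let $D_\chi=\{\alpha\mid\chi(\alpha)\in F_k\}$. Datalog queries are preserved under homomorphisms and $\chi$ maps $D_\chi$ to $F_k$, so $P$ rejects $D_\chi$. For a patch $p$, define $\chi_p(v)=\chi(v,i)$ for $(v,i)\in p$.

Fix for each certificate one rule application that derives it from earlier certificates. Call $\chi$ \emph{rich} if, for each chosen application of rule (3) and each $\beta\in\tau$, there is a $j$ such that $\chi(v,i)=\beta(v)$ for all $(v,i)\in p_j\setminus p$. The sets $p_j\setminus p$ are disjoint, so each requirement fails with probability at most $(1-|V|^{-k})^m$. There are $n^{O(1)}$ requirements. Hence $\chi$ is rich with probability $1-o(1)$.

Let $\chi$ be rich. We claim that if $(s,p,\tau)$ is a certificate and $\chi_p\in\tau$, then $s$ is reachable in $P$ on input $D_\chi$. We use induction on the derivation. Rule (1) and unlabeled edges are immediate. For a labeled edge, $\chi_{p'}\in\tau\bowtie\gamma$ implies both $\chi_p\in\tau$ and $\alpha\in D_\chi$. For rule (3), extend $\chi_p$ to some $\beta\in\tau$. Richness gives a $j$ with $\chi_{p_j}=\beta$, and the induction hypothesis applies.

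Now suppose that $(\text{sink},p,\tau)$ is a certificate. Since $\tau$ is non-empty, $\chi_p\in\tau$ holds with probability at least $|V|^{-k}$. It therefore holds for some rich $\chi$. Then $P$ accepts $D_\chi$, a contradiction.
\end{proof}

\begin{lemma}
For large $n$, there is a certificate at the sink.
\end{lemma}

\begin{proof}
Call a patch \emph{minimal at $s$} if it is inclusion-minimal among the patches of the certificates at $s$. By rule (3), the minimal patches at $s$ that have a given trace contain no sunflower with $m$ members. There are $O(1)$ traces, so there are $O(n^{k-4}m^k)$ minimal patches in total.

Choose $a\colon V\to[n]$ uniformly at random, and identify it with its graph. A patch with at least $k-3$ elements is contained in $a$ with probability at most $n^{-(k-3)}$. The expected number of such minimal patches contained in $a$ is thus $O(m^k/n)=o(1)$. Fix an $a$ that contains none.

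The program accepts the copy of $T_k$ on the elements $(v,a(v))$. Follow an accepting path. We show that each of its nodes has a certificate whose patch is contained in $a$. This holds at the source. If it holds at $s$, then it holds with a minimal patch, which has at most $k-4$ elements. The label of the next edge, if any, adds at most four elements of $a$ and projects to a fact of $T_k$. Rule (2) therefore gives the required certificate at the next node.
\end{proof}

\section{In Search of a Complete Core}\label{sec:nocore}

We could add $\Qs$ to $\WP$ and retain \NL{} data complexity. This section gives evidence that no effective process of this kind reaches all space-efficient warded queries.

\begin{definition}
A \emph{monotone language} is a recursively enumerable set of expressions, each of which defines a query that is preserved when facts are added. It is \emph{uniformly space-efficient} if one nondeterministic algorithm decides, given $\varphi$ and $D$, whether $\varphi$ holds on $D$, and for each fixed $\varphi$ all runs of the algorithm use $O(\log|D|)$ space.
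\end{definition}

The constant in the space bound need not be computable from $\varphi$. The algorithm of~\cite{BGPS} shows that $\WP$ is such a language. We use the following hypotheses.

\begin{description}
\item[(H1)] There is no p-optimal propositional proof system, as conjectured by Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{KP}. A proof system is a polynomial-time function onto the set of tautologies. It is p-optimal if the proofs of every other system can be translated in polynomial time into its own proofs of the same formulas.

\item[(H2)] Promise-BPP equals promise-P. That is, some deterministic polynomial-time algorithm accepts every circuit with acceptance probability at least $2/3$ and rejects every circuit with acceptance probability at most $1/3$. This holds if E requires circuits of exponential size~\cite{IW}.

\item[(H3)] A \emph{system} of order $n$ is a pair $e=(A,b)$ over $\mathbb F_2$, where $A$ is a lower triangular $n\times n$ matrix with unit diagonal and $b$ is a vector. Let $f_n(e)$ be the last entry of $A^{-1}b$. The hypothesis is that NBPs for $f_n$ have size at least $n^{\rho(n)}$, for some computable, non-decreasing and unbounded $\rho$.
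\end{description}

Hypothesis (H3) is a quantitative form of $\oplus\mathrm{L}\not\subseteq\mathrm{NL}/\mathrm{poly}$. Some space lower bound must be assumed, since Datalog itself is uniformly space-efficient if \NL{} equals \PT.

\begin{theorem}\label{thm:nocore}
Assume {\rm(H1)--(H3)}. For every uniformly space-efficient monotone language, there is a Datalog query in {\rm\LS} that it does not express.
\end{theorem}

Chen and Flum~\cite{CF1,CF2} related optimal proof systems and algorithms to the uniform evaluation of particular order-invariant logics. Here the language is arbitrary, and we can use only its monotonicity. From a formula $\psi$ we build two random databases. If $\psi$ is unsatisfiable, a Datalog query in \LS{} separates them. If $\psi$ is satisfiable, adding facts to the first makes it look like the second to any logspace algorithm. The construction uses conditional disclosure of a secret~\cite{GIKM}, and masks the satisfying assignment as in zero-knowledge proofs~\cite{GMW}.

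\subsection{The Queries}

A \emph{formula of order $n$}, for $n\ge3$, is a 3CNF with $n$ clauses over the variables $1,\dots,n$, written in a fixed-length code. A \emph{board} of order $n$ is a word over $\{0,1,*\}$ with two parts.
\begin{itemize}
\item The \emph{header} has room for a formula $\psi$ and systems $\bar e=e_1,\dots,e_n$, all of order $n$.
\item The \emph{table} has a \emph{cell} $C[j,t,b]$ of $n^2$ symbols for every clause $j\in[n]$, position $t\in[3]$ and bit $b$.
\end{itemize}
The length of a board determines its order.

Suppose that the header contains no $*$. The \emph{key} $\sigma\in\mathbb F_2^{n^2}$ is the concatenation of the solutions of the systems, and the \emph{mask} $\mu=\mu(\bar e)$ is given by $\mu_v=f_n(e_v)$. The \emph{slot} $(v,b)$ consists of the cells $C[j,t,b]$ such that literal $t$ of clause $j$ has variable $v$. A slot is \emph{erased} if it contains a $*$. If literal $t$ of clause $j$ is false when its variable $v$ has value $d$, we call $C[j,t,d\oplus\mu_v]$ a \emph{key cell} of clause $j$. The key \emph{fits} if, for every clause, some key cell is in an erased slot or the three key cells sum to $\sigma$.

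For a set $X$ of formulas, let $K_X$ consist of the boards whose header contains a $*$, together with the boards such that $\psi\in X$ and either the key fits or some variable has both slots erased.

We represent a word $w$ by the database $D_w$ on its positions, with the usual relations $\p{First}$, $\p{Next}$ and $\p{Last}$. The predicate $\p{Zero}$ holds at the symbols $0$ and $*$, and $\p{One}$ holds at $1$ and $*$. Replacing a symbol by $*$ thus only adds facts.

\begin{lemma}\label{lem:board}
If $X$ is a logspace-decidable set of unsatisfiable formulas, then there is a Datalog query $Q_X$ in {\rm\LS} that holds on $D_w$ exactly when $w\in K_X$.
\end{lemma}

\begin{proof}
\textbf{$K_X$ is in \LS.} The only non-trivial case is that $\psi\in X$ and every variable $v$ has a slot $(v,u_v)$ that is not erased. The assignment $u\oplus\mu$ falsifies some clause, and the key cells of this clause lie in slots $(v,u_v)$. If the key fits, it is the sum of these cells. So we try, for every clause, each of the eight choices of one cell per position that contain no $*$. The bits of their sum can be recomputed on demand. We check that the sum solves all the systems, in which case it is the key, and then check that it fits.

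\smallskip
\noindent\textbf{$K_X$ has polynomial-time uniform monotone circuits} in the $\p{Zero}$ and $\p{One}$ facts. The presence of a $*$ is a positive condition. On a header without $*$, each bit is available together with its negation. By De Morgan's laws, a monotone circuit can then compute any polynomial-time function of the header, including the key. The same applies to the sum of three cells, whose value matters only when they contain no $*$.

\smallskip
\noindent\textbf{Arbitrary databases.} Let $W$ be the set of elements of $D$ that are connected to a $\p{First}$ element by $\p{Next}$ edges, ignoring directions. A \emph{leveling} is a map $W\to\mathbb Z$ that is $0$ on $\p{First}$ and increases by one along $\p{Next}$. It is unique if it exists. Call $D$ \emph{broken} if there is no leveling, or if two $\p{Last}$ elements of $W$ have different levels. If $D$ is not broken, $\p{Last}$ occurs at a level $\ell\ge1$, and each level $0,\dots,\ell$ carries $\p{Zero}$ or $\p{One}$, then these levels \emph{spell} a word over $\{0,1,*\}$. Let $Q_X$ hold if $D$ is broken or spells a word in $K_X$.

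Put $M=|\dom(D)|$, and consider the undirected graph on $W\times\{-M,\dots,M\}$ that joins $(x,i)$ to $(y,i+1)$ whenever $\p{Next}(x,y)$ holds. A leveling exists iff for each $x$ there is exactly one $i$ such that $(x,i)$ is connected to $\p{First}\times\{0\}$. This $i$ is then the level of $x$. Hence $Q_X$ is in \LS.

Datalog defines the least equivalence relation $\sim$ on $W$ that identifies all $\p{First}$ elements and satisfies $x\sim x'\Leftrightarrow y\sim y'$ whenever $\p{Next}(x,y)$ and $\p{Next}(x',y')$ hold. A non-empty quotient is a directed path or a directed cycle. It is a path exactly when a leveling exists, and then its elements are the levels. After closing the input predicates under $\sim$, a program behaves as it does on the quotient. It can therefore detect that $D$ is broken.

Otherwise, the levels from $\p{First}$ to $\p{Last}$ form a successor structure, in which the complements of equality and of the three successor relations are Datalog-definable. Name the gates of the monotone circuit by tuples of levels. The wiring is computable in polynomial time from $\ell$, and so is Datalog-definable~\cite{Pap}. Positive rules evaluate the circuit and check that every level carries a symbol.
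\end{proof}

\subsection{Hiding the Mask}

The next lemma is a random self-reduction of the kind used for randomized encodings and fine-grained cryptography~\cite{IK,DVV}.

\begin{lemma}\label{lem:hide}
Let $\bar e$ and $u\in\{0,1\}^n$ be uniform and independent. If an NBP $P$ of size $s$ satisfies
\[
\Pr[P(\bar e,\mu(\bar e))=1]-\Pr[P(\bar e,u)=1]\ge 1/10,
\]
then $f_n$ has an NBP of size $O(n^{10}s)$.
\end{lemma}

\begin{proof}
Replace the bits of $\mu$ by random bits one at a time. Some step decreases the acceptance probability by at least $1/(10n)$. Fixing the other systems and bits suitably gives an NBP $P'$ that accepts $(e,f_n(e))$ with probability at least $1/(10n)$ higher than it accepts $e$ with a random bit. This difference equals $(\Delta_0+\Delta_1)/4$, where
\[
\Delta_\beta=\Pr[P'(e,\beta)=1\mid f_n(e)=\beta]-\Pr[P'(e,\beta)=1\mid f_n(e)\ne\beta].
\]
So $\Delta_\beta\ge1/(5n)$ for some $\beta$.

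Given any system $(A,b)$, form $(RA,\,R(b+Ay))$, where $R$ is a uniform lower triangular matrix with unit diagonal and $y$ is uniform subject to $y_n=0$. The new matrix is uniform, and the new solution is $A^{-1}b+y$. The new system is therefore uniform among those with the same value of $f_n$.

Run $P'(\cdot,\beta)$ on $50n^4$ independent systems obtained in this way. Accept if the fraction of accepting runs reaches the midpoint of the two conditional probabilities. By Hoeffding's inequality, this decides whether $f_n(A,b)=\beta$ with error at most $\exp(-n^2)$. There are at most $2^{n^2}$ systems, so one choice of the randomness works for all of them.

For that choice, every bit read by $P'$ is an affine function of the input and has a branching program of size $O(n^2)$. Counting accepting runs takes $O(n^8)$ copies of $P'$. If $\beta=0$, we finally negate the input bit $b_n$, which negates $f_n$.
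\end{proof}

\subsection{From a Language to a Proof System}

\begin{proof}[Proof of Theorem~\ref{thm:nocore}]
Suppose that a uniformly space-efficient monotone language expresses every Datalog query in \LS. We construct a p-optimal proof system.

For an expression $\varphi$ and an integer $c$, run the evaluation algorithm on $(\varphi,D_w)$ with the space bound $c\log|w|$. Say that $w$ \emph{gets yes} if no run exceeds the bound and some run accepts. Say that it \emph{gets no} if no run exceeds the bound and no run accepts. For fixed $\varphi$ and $c$, both conditions are decidable in polynomial time. The configuration graph is an NBP for ``$w$ does not get no'', of size at most $|w|^d$ for some $d$ computable from $\varphi$ and $c$.

\medskip
\noindent\textbf{The test.} For a formula $\psi$ of order $n$, define two random boards.
\begin{itemize}
\item The board $Y$ has header $(\psi,\bar e)$ with $\bar e$ uniform. Its cells are uniform bit strings, subject to the key cells of each clause summing to $\sigma$.
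\item The board $Z(\bar e,u)$ has header $(\psi,\bar e)$. The cells in the slots $(v,u_v)$ are independent uniform bit strings, and all other cells are filled with $*$. We write $Z$ when $\bar e$ and $u$ are uniform and independent.
\end{itemize}
The $(\varphi,c)$-test for $\psi$ draws $Y$ and $Z$ independently. It \emph{succeeds} if $Y$ gets yes and $Z$ gets no.

\medskip
\noindent\textbf{Completeness.} Let $X$ be as in Lemma~\ref{lem:board}, let $\varphi$ express $Q_X$, and let $c$ be so large that the space bound is never exceeded. Let $\psi\in X$. Then $Y$ always belongs to $K_X$. In $Z$, no variable has both slots erased. As in the proof of Lemma~\ref{lem:board}, $Z\in K_X$ therefore requires that the three visible cells of some clause sum to $\sigma$. This has probability at most $n2^{-n^2}$, so the test succeeds with probability greater than $2/3$.

\medskip
\noindent\textbf{Soundness.} Let $\varphi$ and $c$ be arbitrary. We claim that there is a bound $n_0$, computable from them, such that the test succeeds with probability at most $1/3$ for every satisfiable $\psi$ of order $n\ge n_0$.

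Let $a$ satisfy $\psi$. In $Y$, fill every slot $(v,1\oplus a_v\oplus\mu_v)$ with $*$. Every clause has a true literal, and the key cell of this literal is erased. Given $\bar e$, any two key cells of a clause are independent and uniform. The resulting board is therefore distributed as $Z(\bar e,a\oplus\mu(\bar e))$. By monotonicity, it does not get no if $Y$ gets yes.

Let $p_1=\Pr[Y\text{ gets yes}]$ and $p_2=\Pr[Z\text{ gets no}]$, and suppose that $p_1p_2>1/3$. Then $p_1+p_2>2/\sqrt3>11/10$. Since $Z(\bar e,a\oplus u)$ is distributed as $Z$, we obtain
\[
\Pr[Z(\bar e,a\oplus\mu(\bar e))\text{ does not get no}]-\Pr[Z(\bar e,a\oplus u)\text{ does not get no}]\ \ge\ p_1-(1-p_2)\ >\ 1/10 .
\]
Fix the random contents of the cells so that this inequality persists. Each symbol of the board then depends on at most one bit of $(\bar e,u)$. Lemma~\ref{lem:hide} gives an NBP for $f_n$ of size at most $n^{d'}$, where $d'$ is computable from $\varphi$ and $c$. By (H3), any $n_0$ with $\rho(n_0)>d'$ proves the claim.

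\medskip
\noindent\textbf{The proof system.} For a propositional formula $\theta$ and a string $z$, we can compute in logarithmic space a formula $\psi(\theta,z)$, of order at least $|z|$, that is unsatisfiable iff $\theta$ is a tautology, and from which $\theta$ and $z$ can be recovered in logarithmic space. Take the usual 3CNF encoding of $\neg\theta$, add clauses on fresh variables whose signs spell $(\theta,z)$, and pad the result.

A proof of $\theta$ is a tuple $(\theta,z,\varphi,c,1^t)$ for which the following checks finish successfully within $t$ steps:
\begin{enumerate}
\item $\varphi$ appears in the enumeration of the language;
\item the order of $\psi(\theta,z)$ is at least $n_0(\varphi,c)$;
\item the algorithm of (H2) accepts the circuit that performs the $(\varphi,c)$-test for $\psi(\theta,z)$.
\end{enumerate}
Every other string is a proof of a fixed tautology. By soundness, only tautologies have proofs.

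Let $G$ be any proof system. Let $X$ consist of the formulas $\psi(\theta,z)$ such that $z$ is the full record of a computation of $G$ with output $\theta$, followed by any number of blanks. This is a logspace-decidable set of unsatisfiable formulas. By Lemma~\ref{lem:board} and our supposition, some $\varphi$ expresses $Q_X$. Fix this $\varphi$ and a sufficiently large $c$.

Given a $G$-proof of $\theta$, form the record $z$ and pad it to length at least $n_0(\varphi,c)$. By completeness, all three checks succeed, and they take polynomial time because $\varphi$ and $c$ are fixed. Thus $G$-proofs translate in polynomial time into proofs of the new system. In particular, the new system proves every tautology, and it is p-optimal. This contradicts (H1).
\end{proof}

\section{Conclusions and Future Work}\label{sec:future}

Piece-wise linearity does not account for all space-efficient recursion in Vadalog. Non-linear recursion can also be space-efficient when the rules eliminate the sharing of premises, and this power is not available through linear recursion. We close with three questions.

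\begin{enumerate}
\item Is there a convenient syntax that combines piece-wise linear recursion with the key-based recursion of $\Qs$? It would be useful to know how many of the non-linear rule sets examined in~\cite{BGPS} it covers.

\item Theorem~\ref{thm:nocore} requires a single evaluation algorithm. Is there a decidable class of Datalog queries that expresses exactly the Datalog queries in \NL{} if each member may have its own algorithm? Our argument does not exclude this.

\item Can (H2) be removed from Theorem~\ref{thm:nocore}, and can (H3) be weakened to the separation of \NL{} from \PT?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AC} F.~Afrati and S.~Cosmadakis. Expressiveness of restricted recursive queries. \emph{STOC}, 1989.

\bibitem{ABO} J.~Arpasi, B.~Bednarczyk and M.~Ortiz. A Horn extension of DL-Lite with NL data complexity. arXiv:2605.13367, 2026.

\bibitem{BGW} L.~Babai, A.~G\'al and A.~Wigderson. Superpolynomial lower bounds for monotone span programs. \emph{Combinatorica} 19, 1999.

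\bibitem{BGPS} G.~Berger, G.~Gottlob, A.~Pieris and E.~Sallinger. The space-efficient core of Vadalog. arXiv:1809.05951, 2018.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.

\bibitem{CGM} D.~Carral, C.~Gruson and Q.~Mani\`ere. A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. arXiv:2608.04945, 2026.

\bibitem{CF1} Y.~Chen and J.~Flum. On optimal proof systems and logics for PTIME. ECCC TR10-008, 2010.

\bibitem{CF2} Y.~Chen and J.~Flum. Listings and logics. ECCC TR11-020, 2011.

\bibitem{CM} M.~Consens and A.~Mendelzon. GraphLog: a visual formalism for real life recursion. \emph{PODS}, 1990.

\bibitem{Cook} S.~Cook. An observation on time-storage trade off. \emph{J. Comput. Syst. Sci.} 9, 1974.

\bibitem{Dalmau} V.~Dalmau. Linear Datalog and bounded path duality of relational structures. \emph{Log. Methods Comput. Sci.} 1, 2005.

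\bibitem{DVV} A.~Degwekar, V.~Vaikuntanathan and P.~Vasudevan. Fine-grained cryptography. \emph{CRYPTO}, 2016.

\bibitem{Egri} L.~Egri. On constraint satisfaction problems below P. arXiv:1312.4428, 2013.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.

\bibitem{EI} K.~Etessami and N.~Immerman. Tree canonization and transitive closure. \emph{Inf. Comput.} 157, 2000.

\bibitem{GIKM} Y.~Gertner, Y.~Ishai, E.~Kushilevitz and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.} 60, 2000.

\bibitem{GMW} O.~Goldreich, S.~Micali and A.~Wigderson. Proofs that yield nothing but their validity. \emph{J. ACM} 38, 1991.

\bibitem{Immerman} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{IW} R.~Impagliazzo and A.~Wigderson. P = BPP if E requires exponential circuits. \emph{STOC}, 1997.

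\bibitem{IK} Y.~Ishai and E.~Kushilevitz. Randomizing polynomials. \emph{FOCS}, 2000.

\bibitem{KP} J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak. Propositional proof systems, the consistency of first order theories and the complexity of computations. \emph{J. Symb. Log.} 54, 1989.

\bibitem{Lindell} S.~Lindell. A logspace algorithm for tree canonization. \emph{STOC}, 1992.

\bibitem{LS} C.~Lutz and L.~Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533, 2019.

\bibitem{Pap} C.~Papadimitriou. A note on the expressive power of Prolog. \emph{Bull. EATCS} 26, 1985.

\bibitem{Razborov} A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Soviet Math. Dokl.} 31, 1985.

\bibitem{Reingold} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.

\end{thebibliography}
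\end{document}
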